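# A SHORT PROOF OF THE STRONG CONVERGENCE OF A PROXIMAL POINT ALGORITHM WITH BREGMAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohsaka and Takahashi proved a strong convergence theorem for a Halpern-type proximal point algorithm with a Bregman function in a reflexive Banach space. We give a short proof of it from one inequality for consecutive resolvent values. Suppose that the maximal monotone operator has a zero, the Bregman function is strongly coercive, and the parameters satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $r_n\to\infty$. Then the iterates approach the Bregman projection of the starting point onto the zero set in Bregman distance. They do so in norm if the function is uniformly convex at that projection. We also prove the companion weak convergence theorem, with uniform smoothness and boundedness on bounded sets deleted from its hypotheses.

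*2020 Mathematics Subject Classification.* 47H05, 47J25.

*Key words and phrases.* Bregman function, Halpern iteration, maximal monotone operator, proximal point algorithm, three-point identity.

## 1. Introduction

Let $T$ be a maximal monotone operator in a Hilbert space with $T^{-1}0\neq\emptyset$, and let $J_r=(I+rT)^{-1}$. The *proximal point algorithm* of Martinet [9] and Rockafellar [14] seeks a zero of $T$ through the iteration

$$x_{n+1}=J_{r_n}x_n\quad(n=1,2,\dots). \tag{1}$$

It converges weakly when $\liminf_n r_n>0$. Kamimura and Takahashi [6] obtained a strongly convergent variant by averaging $J_{r_n}x_n$ with $x_1$, and a weakly convergent one by averaging it with $x_n$. These variants were carried over to uniformly convex Banach spaces, under smoothness assumptions, in [7] and [5].

Kohsaka and Takahashi [8] then replaced the squared norm by a Bregman function $g$ on a reflexive Banach space. With $J_r=(\nabla g+rT)^{-1}\nabla g$ and $x_1=x$, their algorithms are

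$$x_{n+1}=\nabla g^*\big(\alpha_n\nabla g(x)+(1-\alpha_n)\nabla g(J_{r_n}x_n)\big)\quad(n=1,2,\dots) \tag{2}$$

and

$$x_{n+1}=\nabla g^*\big(\alpha_n\nabla g(x_n)+(1-\alpha_n)\nabla g(J_{r_n}x_n)\big)\quad(n=1,2,\dots). \tag{3}$$

Their main result [8, Theorem 4.1] states that (2) converges strongly to the Bregman projection $Px$ of $x$ onto $T^{-1}0\ne\emptyset$. It assumes that $g$ is strongly coercive, uniformly convex on bounded sets and bounded on bounded sets, and that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $r_n\to\infty$.

The proof in [8] estimates the Bregman distance $D(Px,x_n)$ by a subgradient inequality for an auxiliary function on $E\times E^*$. The resulting error term involves $x_{n+1}$, whereas the operator gives information about $y_n=J_{r_n}x_n$. One must therefore show that $x_{n+1}-y_n\to0$, and this is done with the duality between uniform convexity and uniform smoothness. Later work [1, 10, 17] treats wider classes of mappings and other parameter conditions. The proofs known to us keep both the subgradient inequality and the comparison of $x_{n+1}$ with $y_n$.

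The aim of this paper is a proof that needs neither step. We estimate $D(Px,y_n)$, treating the averaging and the *following* resolvent as a single step. The three-point identity then gives inequality (12) below, whose error term involves $y_{n+1}$ itself. This one inequality shows that $\{y_n\}$ is bounded, that its weak cluster points are zeros of $T$, and that $D(Px,y_n)\to0$. The argument uses no estimate for $g^*$, no continuity or boundedness theorem for gradients, and no variational characterization of $P$. Uniform convexity enters only in the last line and only at $Px$, and $g$ need not be bounded on bounded sets.

Several ingredients are borrowed. The three-point identity is due to Chen and Teboulle [4]. In Hilbert spaces, the recursion satisfied by $\{y_n\}$ is Xu's regularization method [19]. Its equivalence with the Halpern-type method is known [2]; see also [16, Corollary 3.5], where convergence of the former is deduced from that of the latter. Error terms in the form of a difference of distances to the anchor occur in work on geodesic spaces such as [15]. The closing argument on real sequences is standard [8, 18]. What we add is the observation that, for the shifted sequence, the three-point identity replaces the duality and uniformity arguments.

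Section 2 fixes the notation, and Section 3 contains two elementary lemmas. Section 4 proves the main theorem. Section 5 proves the weak convergence theorem [8, Theorem 5.2] for (3) without two of its hypotheses, and Section 6 treats convex minimization. Section 7 checks that the algorithms are well defined.

## 2. Preliminaries

Let $E$ be a real reflexive Banach space with dual $E^*$. We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. An operator $T\subset E\times E^*$ is *monotone* if $\langle v-w,v^*-w^*\rangle\ge0$ for all $(v,v^*),(w,w^*)\in T$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case

$$v\in T^{-1}0\iff\langle v-w,w^*\rangle\le0\ \text{ for all }(w,w^*)\in T, \tag{4}$$

and so $T^{-1}0$ is closed and convex.

For a convex and Gâteaux differentiable function $g:E\to\mathbb R$, put

$$D(a,b)=g(a)-g(b)-\langle a-b,\nabla g(b)\rangle,\qquad \Delta(a,b)=g(a)+g(b)-2g\Big(\frac{a+b}2\Big).$$

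Both quantities are nonnegative. The first is the *Bregman distance* [3]. We adopt the terminology of [8].

**Definition 2.1.** A continuous, strictly convex and Gâteaux differentiable function $g:E\to\mathbb R$ is a *Bregman function* if $\{y\in E:D(a,y)\le c\}$ is bounded for every $a\in E$ and $c>0$. It is *strongly coercive* if $g(z)/\|z\|\to\infty$ as $\|z\|\to\infty$.

The function $g$ is *uniformly convex on bounded sets* [20] if, for all $s,t>0$,

$$\rho_s(t)=\inf_{\substack{\|a\|,\|b\|\le s,\ \|a-b\|=t\\ 0<\lambda<1}}\frac{\lambda g(a)+(1-\lambda)g(b)-g(\lambda a+(1-\lambda)b)}{\lambda(1-\lambda)}>0. \tag{5}$$

We call $g$ *uniformly convex at* $p\in E$ if $\Delta(p,z_n)\to0$ implies $z_n\to p$. The mapping $\nabla g$ is *weakly sequentially continuous* if $z_n\rightharpoonup z$ implies $\nabla g(z_n)\rightharpoonup\nabla g(z)$.

Let $g$ be a strongly coercive Bregman function and let $T$ be maximal monotone. Then $\nabla g$ is a bijection of $E$ onto $E^*$, and $\nabla g^*$ denotes its inverse. For $a\in E$ and $r>0$, the *resolvent* $J_ra$ is the unique point satisfying

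$$\frac{\nabla g(a)-\nabla g(J_ra)}{r}\in T(J_ra). \tag{6}$$

These standard facts are verified in Section 7.

The function $D(\cdot,a)$ is continuous and strictly convex, hence weakly lower semicontinuous, and it tends to $\infty$ with the norm. If $T^{-1}0\neq\emptyset$, it therefore has exactly one minimizer $Pa$ on $T^{-1}0$. This point is the *Bregman projection* of $a$.

## 3. Lemmas

We begin with the three-point identity and two consequences of the parallelogram law for $D$.

**Lemma 3.1.** *Let $g:E\to\mathbb R$ be convex and Gâteaux differentiable. For all $a,b,p,w,z\in E$,*

$$D(w,z)+\langle z-w,\nabla g(a)-\nabla g(z)\rangle=D(w,a)-D(z,a), \tag{7}$$

$$D(w,z)\le2D(p,z)+\Delta(w,2p-w), \tag{8}$$

$$\Delta(a,b)\le D(a,b). \tag{9}$$

*Proof.* Both sides of (7) equal $g(w)-g(z)+\langle z-w,\nabla g(a)\rangle$. Since $D(\cdot,z)-g$ is affine,

$$D(a,z)+D(b,z)-2D\Big(\frac{a+b}2,z\Big)=\Delta(a,b).$$

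Taking $a=w$ and $b=2p-w$ gives (8). Taking $z=b$ gives (9). □

The next lemma relates the two notions of uniform convexity.

**Lemma 3.2.** *Let $g:E\to\mathbb R$ be convex, Gâteaux differentiable and uniformly convex on bounded sets. If $\{a_n\}$ is bounded and $\Delta(a_n,b_n)\to0$, then $\|a_n-b_n\|\to0$. In particular, $g$ is uniformly convex at every point.*

*Proof.* For $a,e\in E$, the function $t\mapsto\Delta(a,a+te)$ is nondecreasing on $[0,\infty)$, because its derivative is $\langle e,\nabla g(a+te)-\nabla g(a+te/2)\rangle\ge0$. Suppose that $\|a\|\le s$ and $\|b-a\|\ge\varepsilon>0$. Let $c$ be the point of the segment $[a,b]$ at distance $\varepsilon$ from $a$. By (5) with $\lambda=1/2$,

$$\Delta(a,b)\ge\Delta(a,c)\ge\tfrac12\rho_{s+\varepsilon}(\varepsilon)>0.$$

The assertion follows. □

## 4. Strongly Convergent Proximal-Type Algorithm

The following theorem contains [8, Theorem 4.1].

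**Theorem 4.1.** *Let $E$ be a reflexive Banach space, $T\subset E\times E^*$ a maximal monotone operator with $T^{-1}0\ne\emptyset$, and $g:E\to\mathbb R$ a strongly coercive Bregman function. Suppose that $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy $\alpha_n\to0$, $\sum_{n=1}^\infty\alpha_n=\infty$ and $r_n\to\infty$. Let $x_1=x\in E$ and*

$$x_{n+1}=\nabla g^*\big(\alpha_n\nabla g(x)+(1-\alpha_n)\nabla g(J_{r_n}x_n)\big)\quad(n=1,2,\dots). \tag{10}$$

*Then $D(Px,x_n)\to0$. If $g$ is uniformly convex at $Px$, and in particular if $g$ is uniformly convex on bounded sets, then $\{x_n\}$ converges strongly to $Px$.*

*Proof.* Write $p=Px$ and $y_n=J_{r_n}x_n$. Add (7) for $a=x$ and for $a=y_n$, with weights $\alpha_n$ and $1-\alpha_n$. Using (10) and $D(z,y_n)\ge0$, we get, for all $w,z\in E$,

$$D(w,z)+\langle z-w,\nabla g(x_{n+1})-\nabla g(z)\rangle\le\alpha_n\big(D(w,x)-D(z,x)\big)+(1-\alpha_n)D(w,y_n). \tag{11}$$

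Take $z=y_{n+1}$. By (6) and the monotonicity of $T$, every $(w,w^*)\in T$ satisfies

$$D(w,y_{n+1})+r_{n+1}\langle y_{n+1}-w,w^*\rangle\le\alpha_n\big(D(w,x)-D(y_{n+1},x)\big)+(1-\alpha_n)D(w,y_n). \tag{12}$$

We apply this inequality three times.

First, (12) with $(w,w^*)=(p,0)$ gives $D(p,y_{n+1})\le\max\{D(p,x),D(p,y_n)\}$. Thus $\{D(p,y_n)\}$ is bounded. Hence $\{y_n\}$ is bounded by Definition 2.1, and $\{D(w,y_n)\}$ is bounded for each $w\in E$ by (8).

Second, dividing (12) by $r_{n+1}$ gives

$$\langle y_{n+1}-w,w^*\rangle\le\frac{D(w,x)+D(w,y_n)}{r_{n+1}}\to0$$

for each $(w,w^*)\in T$. By (4), every weak subsequential limit of $\{y_n\}$ lies in $T^{-1}0$. Choose a subsequence along which $D(y_n,x)$ tends to its lower limit and $y_n$ converges weakly, say to $v$. The definition of $p$ and weak lower semicontinuity yield

$$D(p,x)\le D(v,x)\le\liminf_{n\to\infty}D(y_n,x). \tag{13}$$

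Third, let $\varepsilon>0$. By (13), there is $m$ such that $D(p,x)-D(y_{n+1},x)\le\varepsilon$ for $n\ge m$. For these $n$, (12) with $(w,w^*)=(p,0)$ gives

$$D(p,y_{n+1})-\varepsilon\le(1-\alpha_n)\big(D(p,y_n)-\varepsilon\big)\le\dots\le\big(D(p,y_m)-\varepsilon\big)\prod_{k=m}^n(1-\alpha_k).$$

The product tends to $0$ because $\sum\alpha_k=\infty$. As $\varepsilon$ is arbitrary, $D(p,y_n)\to0$.

Finally, (9) and (11) with $w=p$ and $z=x_{n+1}$ show that

$$\Delta(p,x_{n+1})\le D(p,x_{n+1})\le\alpha_nD(p,x)+(1-\alpha_n)D(p,y_n)\to0.$$

If $g$ is uniformly convex at $p$, it follows that $x_n\to p$. By Lemma 3.2, this covers the case where $g$ is uniformly convex on bounded sets. □

A Banach space is *locally uniformly convex* if $2\|p\|^2+2\|z_n\|^2-\|p+z_n\|^2\to0$ implies $z_n\to p$, for every $p$. Theorem 4.1 extends the strong convergence theorem of [7] to smooth reflexive spaces of this kind.

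**Corollary 4.2.** *Let $E$ be reflexive, smooth and locally uniformly convex, with normalized duality mapping $J$. Let $T$, $\{\alpha_n\}$ and $\{r_n\}$ be as in Theorem 4.1, and put $Q_r=(J+rT)^{-1}J$. Let $x_1=x\in E$ and*

$$x_{n+1}=J^{-1}\big(\alpha_nJx+(1-\alpha_n)JQ_{r_n}x_n\big)\quad(n=1,2,\dots).$$

*Then $\{x_n\}$ converges strongly to the Bregman projection of $x$ onto $T^{-1}0$ for $g=\|\cdot\|^2/2$.*

*Proof.* Here $\nabla g=J$ and $4\Delta(p,z)=2\|p\|^2+2\|z\|^2-\|p+z\|^2$. So $g$ is uniformly convex at every point, and hence strictly convex. Since $2D(a,y)\ge(\|a\|-\|y\|)^2$, it is a Bregman function. It is plainly strongly coercive, so Theorem 4.1 applies. □

## 5. Weakly Convergent Proximal-Type Algorithm

The next theorem is [8, Theorem 5.2] without the assumptions that $g$ is uniformly smooth on bounded sets and bounded on bounded sets. We avoid uniform smoothness by summing over long blocks of indices. The last two paragraphs of the proof follow the argument of [8].

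**Theorem 5.1.** *Let $E$ be a reflexive Banach space, $T\subset E\times E^*$ a maximal monotone operator with $T^{-1}0\neq\emptyset$, and $g:E\to\mathbb R$ a strongly coercive Bregman function that is uniformly convex on bounded sets. Suppose that $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy $\limsup_n\alpha_n<1$ and $\liminf_nr_n>0$. Let $x_1\in E$ and define $\{x_n\}$ by* (3). *Then $\{x_n\}$ is bounded, its weak subsequential limits lie in $T^{-1}0$, and $\{Px_n\}$ converges strongly to some $q\in T^{-1}0$. If $\nabla g$ is weakly sequentially continuous, then $x_n\rightharpoonup q$.*

*Proof.* Write $y_n=J_{r_n}x_n$ and let $(w,w^*)\in T$. Take $z=x_{n+1}$ in (7), and add the cases $a=x_n$ and $a=y_n$ with weights $\alpha_n$ and $1-\alpha_n$. The pairings cancel by (3), so

$$D(w,x_{n+1})\le\alpha_nD(w,x_n)+(1-\alpha_n)\big(D(w,y_n)-D(x_{n+1},y_n)\big).$$

By (6), monotonicity, and (7) with $z=y_n$ and $a=x_n$,

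$$D(w,y_n)+r_n\langle y_n-w,w^*\rangle\le D(w,x_n)-D(y_n,x_n).$$

Together these give

$$(1-\alpha_n)\big(D(x_{n+1},y_n)+D(y_n,x_n)+r_n\langle y_n-w,w^*\rangle\big)\le D(w,x_n)-D(w,x_{n+1}). \tag{14}$$

Taking $(w,w^*)=(u,0)$ with $u\in T^{-1}0$, we see that $\{D(u,x_n)\}$ is nonincreasing and that $D(x_{n+1},y_n)+D(y_n,x_n)\to0$. Hence $\{x_n\}$ is bounded, and by (8) so is $\{D(w,x_n)\}$ for each $w\in E$. By (9), the symmetry of $\Delta$ and Lemma 3.2, both $x_{n+1}-y_n$ and $y_n-x_n$ tend to $0$ in norm.

Let $x_{n_i}\rightharpoonup v$. Then $y_{n_i+k}\rightharpoonup v$ for each fixed $k\ge0$. Suppose that $v\notin T^{-1}0$. By (4), there are $(w,w^*)\in T$ and $\delta>0$ with $\langle v-w,w^*\rangle>\delta$. Choose $c>0$ such that $(1-\alpha_n)r_n\ge c$ for all large $n$. Given $N\ge1$, for large $i$ we have $\langle y_n-w,w^*\rangle\ge\delta$ whenever $n_i\le n<n_i+N$. Summing (14) over these $n$ gives

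$$Nc\delta\le\sup_nD(w,x_n)<\infty.$$

This is impossible for large $N$. Thus $v\in T^{-1}0$.

The first-order condition for the minimizer $Px_m$ is

$$\langle u-Px_m,\nabla g(x_m)-\nabla g(Px_m)\rangle\le0\quad(u\in T^{-1}0). \tag{15}$$

Put $d_n=D(Px_n,x_n)$. For $m\ge n$, (7) and (15) with $u=Px_n$ give

$$D(Px_n,Px_m)\le D(Px_n,x_m)-d_m\le d_n-d_m.$$

Therefore $\{d_n\}$ is nonincreasing and converges. The case $n=1$ shows that $\{Px_m\}$ is bounded. By (9) and Lemma 3.2, $\|Px_n-Px_{m_n}\|\to0$ for every choice of $m_n\ge n$. So $\{Px_n\}$ is a Cauchy sequence, and its limit $q$ lies in $T^{-1}0$.

Assume now that $\nabla g$ is weakly sequentially continuous, and let $x_{n_i}\rightharpoonup v$. Put $u=v$ and $m=n_i$ in (15). The first factor converges strongly and the second weakly, so $\langle v-q,\nabla g(v)-\nabla g(q)\rangle\le0$. Strict convexity of $g$ forces $v=q$. Hence $x_n\rightharpoonup q$. □

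## 6. Applications

For convex minimization, Theorem 4.1 takes the following form, which contains [8, Corollary 6.1].

**Corollary 6.1.** *Let $E$, $g$, $\{\alpha_n\}$ and $\{r_n\}$ be as in Theorem 4.1. Let $f:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and suppose that it attains its minimum. Let $x_1=x\in E$ and*

$$\begin{cases}y_n=\operatorname*{arg\,min}_{y\in E}\Big\{f(y)+\dfrac1{r_n}D(y,x_n)\Big\},\\[2mm] x_{n+1}=\nabla g^*\big(\alpha_n\nabla g(x)+(1-\alpha_n)\nabla g(y_n)\big)\quad(n=1,2,\dots).\end{cases}$$

*If $g$ is uniformly convex at the Bregman projection $p$ of $x$ onto $\operatorname{arg\,min}f$, then $x_n\to p$.*

*Proof.* The subdifferential $T=\partial f$ is maximal monotone [12], and $T^{-1}0=\operatorname{arg\,min}f$. By (6), $0$ is a subgradient of the strictly convex function $f+D(\cdot,x_n)/r_n$ at $J_{r_n}x_n$. Hence $y_n=J_{r_n}x_n$, and Theorem 4.1 applies. □

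## 7. Appendix

Here we verify that (2) and (3) define sequences under our hypotheses. We use three classical results, valid in every reflexive Banach space.

- **(a)** The subdifferential of a proper lower semicontinuous convex function is maximal monotone [12].
- **(b)** The sum of two maximal monotone operators is maximal monotone if one of them is defined on the whole space [13].
- **(c)** A maximal monotone operator is surjective if its inverse maps bounded sets to bounded sets [11], [21, Chapter 32].

**Lemma 7.1.** *Let $E$ be reflexive, $T\subset E\times E^*$ maximal monotone, $g$ a strongly coercive Bregman function and $r>0$. For each $s^*\in E^*$, there is exactly one $y\in E$ with $s^*\in\nabla g(y)+rTy$.*

*Proof.* By (a) and (b), $\nabla g+rT$ is maximal monotone. Fix $(w,w^*)\in T$. If $s^*\in\nabla g(y)+rTy$, then convexity of $g$ and monotonicity of $T$ give

$$g(y)-g(w)\le\langle y-w,\nabla g(y)\rangle\le\|y-w\|\,\|s^*-rw^*\|.$$

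By strong coercivity, $y$ stays bounded when $s^*$ does. Existence now follows from (c). Uniqueness holds because the gradient of a strictly convex function is strictly monotone. □

The choice $s^*=\nabla g(a)$ gives (6). The choice $T=E\times\{0\}$ shows that $\nabla g$ is bijective. Its inverse is the gradient of the conjugate function $g^*$, since $\partial g^*=(\partial g)^{-1}$, which accounts for the notation $\nabla g^*$.
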